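# Multi-Step Stochastic Extragradient with Shuffling: Sharp Last-Iterate Exponents for Sums of Monotone Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the Stochastic Extragradient (SEG) method gains from sampling without replacement when strong monotonicity is absent. We consider an average of $n$ monotone Lipschitz operators whose variance is bounded on the feasible set, as it always is when that set is compact. The method is same-sample SEG with batch size one and $O(\log K)$ extrapolations per sample, run for a known number $K$ of epochs. It uses no anchoring, output averaging or variance reduction. Its step sizes grow geometrically, stay constant, and then decay geometrically.

For $K\ge n$, the expected squared residual of the last iterate is $\tilde O((nK)^{-1/2})$ with replacement, $\tilde O(n^{-1/4}K^{-3/4})$ with random reshuffling, and $\tilde O(1/K)$ with any fixed order. Shuffling once therefore attains the rate of full-batch extragradient, up to logarithms. We also prove that no prescribed per-epoch schedule with $\gamma_1\le\gamma_2\le 1/L$ and at most $K$ extrapolations per sample improves any of the three exponents. For random reshuffling, this lower bound requires $n\ge 7\log K+6$.

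## 1 Introduction

Min-max problems built from data lead to the finite-sum variational inequality problem (VIP)

$$\text{find } z^*\in\mathcal Z \text{ such that } \langle F(z^*),z-z^*\rangle\ge0\ \ \forall z\in\mathcal Z,\qquad F=\frac1n\sum_{i=1}^nF_i, \tag{1}$$

where $\mathcal Z\subseteq\mathbb R^d$ is closed and convex and $n\ge2$. If $F$ is monotone and Lipschitz, $K$ steps of the extragradient method [16] give squared residual $O(1/K)$ at the last iterate [4, 11]. For constant step sizes this rate is tight [9].

SEG replaces $F$ by one component at a time. We allow $m\ge1$ extrapolations on that component, as in the deterministic methods of [1, 19]. Let $P$ be the projection onto $\mathcal Z$. A step from $z$ with component $i$ is

$$y^0=z,\qquad y^{t+1}=P\big(z-\gamma_2F_i(y^t)\big)\quad(0\le t\le m),\qquad z^+=z+\frac{\gamma_1}{\gamma_2}\,(y^{m+1}-z). \tag{SEG}$$

For $m=1$ and $\mathcal Z=\mathbb R^d$, this is the usual update $z^+=z-\gamma_1F_i(z-\gamma_2F_i(z))$. An epoch consists of $n$ steps, and $z_k$ denotes the iterate after $k$ epochs. There are three standard ways to choose the components.

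- **With replacement (S-SEG):** the indices are independent and uniform.
- **Random reshuffling (SEG-RR):** each epoch uses a new uniform permutation.
- **Fixed order:** all epochs use one permutation, drawn at random (Shuffle Once, SEG-SO) or given (Incremental Extragradient, IEG).

Emmanouilidis, Vidal and Loizou [6] initiated the analysis of the shuffled variants. One of their aims was to solve monotone problems without the large batches required by earlier bounds for S-SEG [10]. They state a sublinear rate for SEG-RR assuming only that the average $F$ is monotone. Chae, Yun and Kim [5] disputed this result and gave an example with non-monotone components on which SEG-RR diverges. Yoon and Loizou [24] give further divergence results for S-SEG. Some additional structure is therefore needed, and we assume monotone components, as in [17].

The best guarantee we know for a shuffled SEG variant without variance reduction is also due to [5]. With flip-flop sampling, anchoring and Lipschitz Jacobians, the best iterate has squared residual $\tilde O(K^{-1/3})$. This is far from the deterministic rate, which raises the following question.

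> *Can sampling without replacement make SEG as fast as full-batch extragradient on monotone problems, and which way of shuffling is best?*

### 1.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm. The symbols $O$ and $\Omega$ hide absolute constants. A tilde also hides powers of $\log K$ and the parameters $L,D,\sigma$ below.

**Assumption 1.1.** Each $F_i:\mathcal Z\to\mathbb R^d$ is $L$-Lipschitz and monotone, meaning $\langle F_i(z)-F_i(w),z-w\rangle\ge0$. Problem (1) has a solution $z^*$ within distance $D$ of the starting point $z_0\in\mathcal Z$. Moreover,
$$\frac1n\sum_{i=1}^n|F_i(z)-F(z)|^2\le\sigma^2\qquad\text{for all } z\in\mathcal Z .$$

We measure accuracy by the natural residual
$$\operatorname{Res}(z)=2L\,\big|z-P\big(z-F(z)/(2L)\big)\big| ,$$
which equals $|F(z)|$ when $\mathcal Z=\mathbb R^d$.

**On the variance.** A finite $\sigma$ always exists when $\mathcal Z$ is compact. For unconstrained problems with a known bound $D$, Appendix C removes the variance assumption by projecting onto a ball.

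### 1.2 Main Contributions

1. **A fixed order attains the full-batch exponent.** Under Assumption 1.1, SEG-SO and IEG with $m=\lceil\frac14\log_2K\rceil$ have squared residual $\tilde O(1/K)$ at the last iterate, for every order. For constant $m$ the rate is $\tilde O(K^{-m/(m+1)})$.

2. **Reshuffling improves the exponent from $1/2$ to $3/4$.** The same analysis covers S-SEG and SEG-RR. It does not require differentiability.

3. **The three exponents are sharp.** Our lower bounds hold for all prescribed per-epoch parameters with $\gamma_1\le\gamma_2\le1/L$ and $m\le K$. When $7\log K+6\le n\le K^{1/7}$, reshuffling is polynomially slower in the worst case than shuffling once. For SGD on strongly convex quadratics, the comparison favors reshuffling [22].

| Method | Source | Upper bound | Lower bound |
|---|---|---|---|
| Full-batch extragradient, constant step | [4, 9, 11] | $O(1/K)$ | $\Omega(1/K)$ |
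| Flip-flop SEG with anchoring, best iterate | [5] | $\tilde O(K^{-1/3})$ | |
| S-SEG | this paper | $\tilde O(n^{-1/2}K^{-1/2})$ | $\Omega(n^{-1/2}K^{-1/2})$ |
| SEG-RR | this paper | $\tilde O(n^{-1/4}K^{-3/4})$ | $\Omega(n^{-3/2}K^{-3/4})$ if $n\ge7\log K+6$ |
| SEG-SO, IEG | this paper | $\tilde O(K^{-1})$ | $\Omega(n^{-1}K^{-1})$ |

*Table 1: Squared residual for $L=D=\sigma=1$. Our upper bounds use $m=O(\log K)$ and are shown for $K\ge n$. The assumptions of [5] are not comparable with ours: that paper needs Lipschitz Jacobians but allows non-monotone components.*

Our optimality claims concern the family (SEG), which carries only the current iterate from one sample to the next. Other mechanisms can be faster. Anchored full-batch extragradient achieves $O(K^{-2})$ [25]. With replacement, Kim and Alacaoglu [15] obtain $O((nK)^{-1/2})$ by anchoring, and $O((nK)^{-1})$ by adding variance reduction.

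## 2 Convergence Analysis

### 2.1 Overview of Proof Techniques

Extrapolation damps rotation only when $\gamma_2$ is large, but a large $\gamma_2$ biases same-sample SEG. We therefore use large steps first and remove the bias afterwards. The difficulty is that small steps provide almost no damping, so errors made while lowering the step size may never be corrected.

Our main lemma shows that these errors are of second order. Replace each step by its exact proximal version, and let $R_\gamma(z)$ be the expected average direction taken during an epoch from $z$. Lemma A.2 states that changing the step size by a factor $1+\theta$ between epochs increases $|R_\gamma|^2$ by only $O(\theta^2)$. The first-order term is absorbed by the damping of the individual components.

A polynomial change in step size can be spread over $K/4$ epochs, with $\theta=O(\log K/K)$. Its total cost is then $O(K\theta^2)=O(\log^2K/K)$. We use this twice. During warm-up, it provides a comparison trajectory that starts near $z^*$ and keeps a small residual. During decay, it preserves the accuracy reached with large steps.

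Geometric decay is a familiar schedule in minimization [8]. With one component and no relaxation, the fact that the proximal residual does not increase goes back to Brézis and Lions [3]. To handle noise and inexact steps, we compare SEG with noise-free trajectories, as is done for anchored methods in [15, 23]. We restart the comparison on windows that shrink toward the last epoch, in the spirit of [14].

### 2.2 Upper Bounds for Monotone VIPs

Given a peak step size $\bar\gamma$ and a ratio $r>0$, epoch $k$ uses

$$\gamma_{2,k}=\gamma_k:=\bar\gamma\,K^{-\max\{0,\ 1-4k/K,\ 4k/K-3\}},\qquad \gamma_{1,k}=\frac rn\,\gamma_k. \tag{2}$$

Thus $\gamma_0=\gamma_K=\bar\gamma/K$, and $\gamma_k=\bar\gamma$ for $K/4\le k\le3K/4$. The sampling rule enters through

$$\nu=0\ \text{ (fixed order)},\qquad \nu=r^3/n\ \text{ (SEG-RR)},\qquad \nu=r/n\ \text{ (S-SEG)}.$$

**Theorem 2.1.** Suppose Assumption 1.1 holds. Let $K\ge8$, $m\ge1$ and $0<\bar\gamma\le1/(4L)$. Let $r\le n$ for a fixed order, and $r\le1/2$ otherwise. If
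$$\varepsilon:=\log^2K\left[\frac{(1+r)^4}{rK}+\nu+(1+r)^2(\bar\gamma L)^{2m}\right]\le2^{-12},$$
then (SEG) with schedule (2) satisfies
$$\mathbb E\operatorname{Res}(z_K)^2=O\!\left(\frac{D^2}{r\bar\gamma^2K}+\varepsilon\sigma^2\right).$$
For a fixed order, the bound holds for every permutation, without expectation.

**Corollary 2.2.** Suppose Assumption 1.1 holds and $K$ exceeds an absolute constant. Put $\bar\gamma=1/(4L)$, $m=\lceil\frac14\log_2K\rceil$ and $S=L^2D^2+\sigma^2\log^2K$.

1. SEG-SO and IEG with $r=\frac12$ satisfy $\operatorname{Res}(z_K)^2=O(S/K)$.
2. SEG-RR with $r=\frac12\min\{1,(n/K)^{1/4}\}$ satisfies
$$\mathbb E\operatorname{Res}(z_K)^2=O\!\left(\frac SK+\frac{S}{n^{1/4}K^{3/4}}\right).$$
3. S-SEG with $r=\frac12\min\{1,(n/K)^{1/2}\}$ satisfies
$$\mathbb E\operatorname{Res}(z_K)^2=O\!\left(\frac SK+\frac S{\sqrt{nK}}\right).$$

For arbitrary $m\ge1$, a fixed order with $r=\frac12$ and $\bar\gamma=K^{-1/(2m+2)}/(4L)$ gives $\operatorname{Res}(z_K)^2=O(SK^{-m/(m+1)})$.

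Theorem 2.1 also allows larger update steps for a fixed order, including $\gamma_1=\gamma_2$. Take $\bar\gamma$ and $m$ as in item 1, and let $1\le r\le n$. Once $K/\log^2K$ exceeds a constant multiple of $r^3$, the bound is
$$O\!\left(\frac{L^2D^2}{rK}+\frac{r^3\sigma^2\log^2K}{K}\right).$$
When the variance is small, this improves on the full-batch bound by a factor of up to $n$ at the same $K$.

### 2.3 Lower Bounds

**Theorem 2.3.** Let $n,K\ge2$. For $k=0,\dots,K-1$, prescribe any step sizes $0<\gamma_{1,k}\le\gamma_{2,k}\le1$ and any numbers of extrapolations $1\le m_k\le K$. In each case below, there is a problem satisfying Assumption 1.1 with $L=D=\sigma=1$ on which the stated bound holds.

1. For every order of the components, $\operatorname{Res}(z_K)^2=\Omega(1/(nK))$.
2. For S-SEG, $\mathbb E\operatorname{Res}(z_K)^2=\Omega(1/\sqrt{nK})$.
3. For SEG-RR with $n\ge7\log K+6$, $\mathbb E\operatorname{Res}(z_K)^2=\Omega(n^{-3/2}K^{-3/4})$.

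For example, when $n=\lceil7\log K\rceil+6$, the best worst-case rates over these schedules are $\tilde\Theta(K^{-1/2})$, $\tilde\Theta(K^{-3/4})$ and $\tilde\Theta(K^{-1})$.

Items 1 and 2 use a slowly rotating bilinear game, as in [9]. Item 3 uses a constrained problem in high dimension. With constant probability, a new permutation displaces a coordinate that no other epoch touches, and that coordinate then rotates with almost no damping. Fresh coordinates and exponentially many sample-dependent directions also appear in lower bounds for stochastic convex optimization [2, 7].

## 3 Conclusion

On sums of monotone Lipschitz operators with bounded variance, the sampling rule determines the last-iterate exponent of multi-step SEG. Reshuffling improves on sampling with replacement, and keeping one order recovers the full-batch exponent.

Our schedules use the horizon $K$, and we have not optimized constants or logarithms. The dependence on $n$ remains open for the shuffled methods. We also do not know whether a constant number of extrapolations suffices for the exponents $3/4$ and $1$, or whether $3/4$ remains optimal for SEG-RR when $n$ is fixed and $K\to\infty$.

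# Supplementary Material

Appendix A contains the lemmas, Appendix B proves the results of Section 2, and Appendix C treats unconstrained problems without a variance assumption.

## A Preparatory Lemmas

### A.1 Notation

We work under the hypotheses of Theorem 2.1, and consider an epoch with $\gamma_2=\gamma\le\bar\gamma$ and $\gamma_1=r\gamma/n$. Put
$$\beta=1+r,\qquad\delta=(\bar\gamma L)^m,\qquad\eta^2=256(\nu+\beta^2\delta^2).$$
The bound on $\varepsilon$ gives $\eta\log K\le16\sqrt\varepsilon$, $\eta^2\le1/16$, $\delta^2\le1/32$ and $\beta^2/K\le\varepsilon$.

**Resolvents.** Let $N_{\mathcal Z}$ be the normal cone, $A_i=F_i+N_{\mathcal Z}$ and $A=F+N_{\mathcal Z}$. We use two standard facts. A continuous monotone map on a closed convex set, plus the normal cone of that set, is maximal monotone [21]. For maximal monotone $B$ and $\gamma>0$, the resolvent $J=(I+\gamma B)^{-1}$ is defined on all of $\mathbb R^d$, and both $J$ and $I-J$ are nonexpansive (Minty's theorem).

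Hence $G_i=\gamma^{-1}\big(I-(I+\gamma A_i)^{-1}\big)$ is $1/\gamma$-Lipschitz, and $g=G_i(z)$ exactly when $g\in A_i(z-\gamma g)$.

For $h\in A(p)$, the vectors $h_i=h+F_i(p)-F(p)$ satisfy

$$h_i\in A_i(p),\qquad\frac1n\sum_ih_i=h,\qquad\frac1n\sum_i|h_i-h|^2\le\sigma^2. \tag{3}$$

**Arrays.** Let $\pi=(\pi_1,\dots,\pi_n)$ be the index sequence of the epoch. For a fixed order, $\pi$ is deterministic. An *array* $g=(g_1,\dots,g_n)$ is a sequence of vectors that may depend on $\pi$. Define
$$\langle g,g'\rangle=\mathbb E\,\frac1n\sum_j\langle g_j,g_j'\rangle,\qquad\|g\|^2=\langle g,g\rangle,\qquad\bar g=\mathbb E\,\frac1n\sum_jg_j .$$
We identify a vector with a constant array. Note that $|\bar g|\le\|g\|$.

Let $(Mg)_j=\frac1n\sum_{l<j}g_l$ and $H=I+rM$. By Cauchy–Schwarz, $\|Mg\|\le\|g\|$. Expanding the square gives
$$2\langle g,Mg\rangle=\mathbb E\Big|\frac1n\sum_jg_j\Big|^2-\frac1n\|g\|^2 .$$
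Since $r\le n$, we obtain

$$\|Hg\|\le\beta\|g\|,\qquad\langle g,Hg\rangle\ge\frac12\|g\|^2+\frac r2|\bar g|^2. \tag{4}$$

**The exact epoch.** The *exact array* at $z\in\mathbb R^d$ is defined recursively by $g_j=G_{\pi_j}(z-r\gamma(Mg)_j)$. Equivalently,

$$g_j\in A_{\pi_j}\big(z-\gamma(Hg)_j\big). \tag{5}$$

This is an epoch of a relaxed form of Passty's incremental proximal method [20]. Set
$$R_\gamma(z)=\bar g,\qquad T_\gamma z=z-r\gamma R_\gamma(z),\qquad V_\gamma(z)=\sigma^2+|R_\gamma(z)|^2 .$$
We omit the subscript when $\gamma$ is fixed.

### A.2 Properties of the Exact Epoch

**Lemma A.1.** The map $R$ is continuous and monotone. If $g$ is the exact array at $z$ and $h\in A(p)$, then

$$\langle R(z)-h,z-p\rangle\ge\frac\gamma4\|g\|^2-\gamma\beta^2(\sigma^2+|h|^2). \tag{6}$$

Moreover, $\|g\|^2\le4\beta^2V(z)$.

*Proof.* Continuity follows from that of the $G_i$. Let $d$ be the difference of the exact arrays at $z$ and $w$. By (5) and monotonicity, $\langle d,z-w-\gamma Hd\rangle\ge0$. By (4), $R$ is monotone.

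Let $\mathbf h_j=h_{\pi_j}$, with $h_i$ from (3). Under all three sampling rules, $\bar{\mathbf h}=h$ and $\|\mathbf h\|^2\le\sigma^2+|h|^2$. Monotonicity gives $\langle g-\mathbf h,z-p-\gamma Hg\rangle\ge0$. Therefore
$$\langle R(z)-h,z-p\rangle\ge\gamma\Big(\frac12\|g\|^2-\beta\|\mathbf h\|\|g\|\Big)\ge\frac\gamma4\|g\|^2-\gamma\beta^2\|\mathbf h\|^2,$$
which proves (6).

By Minty's theorem we may choose $h\in A(p)$ with $z=p+2\gamma\beta^2h$. The left side of (6) is then at most $\gamma\beta^2(|R(z)|^2-|h|^2)$. The terms in $|h|^2$ cancel, giving the last claim. ∎

**Lemma A.2 (cost of changing the step size).** For all $w\in\mathbb R^d$ and $\gamma,\gamma'>0$,
$$|R_{\gamma'}(T_\gamma w)|^2\le|R_\gamma(w)|^2+\frac{16\beta^4}r\Big(\frac\gamma{\gamma'}-1\Big)^2V_\gamma(w).$$

*Proof.* Let $g$ be the exact array at $w$ with step size $\gamma$, and $g'$ the exact array at $T_\gamma w$ with step size $\gamma'$. Put $d=g'-g$ and $t=\gamma/\gamma'-1$. Comparing (5) at the same $\pi$ and $j$ gives
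$$\langle d,\,-r\gamma\bar g-\gamma'Hg'+\gamma Hg\rangle\ge0 .$$
Divide by $\gamma'$ and rearrange:
$$r\langle\bar d,\bar g\rangle+\langle d,Hd\rangle\le t\,\langle d,Hg-r\bar g\rangle .$$
By (4), the left side is at least $\frac r2(|\bar g'|^2-|\bar g|^2)+\frac12\|d\|^2$. Since $\|Hg-r\bar g\|\le2\beta\|g\|$, the right side is at most $\frac12\|d\|^2+2\beta^2t^2\|g\|^2$. Cancel $\frac12\|d\|^2$ and apply Lemma A.1. ∎

### A.3 Variance of an Epoch

**Lemma A.3.** The exact array $g$ at $z$ satisfies $r\,\mathbb E\big|\frac1n\sum_jg_j-\bar g\big|^2\le72\,\nu V(z)$.

*Proof.* For a fixed order both sides vanish. In the other two cases, $r\le1/2$. We begin with two observations.

First, the variance of $G_i(u)$ over a uniform index $i$ is at most $\sigma^2$, for every $u$. Indeed, write $u=p+\gamma h$ with $h\in A(p)$. The resolvent of $\gamma A_i$ maps $u$ to $u-\gamma G_i(u)$, and maps $p+\gamma h_i$ to $p$. Nonexpansiveness gives $|G_i(u)-h|\le|h_i-h|$, and (3) applies.

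Second, if deterministic vectors $X_{j,i}$ satisfy $\sum_iX_{j,i}=0$ for each $j$, then

$$\mathbb E\Big|\sum_jX_{j,\pi_j}\Big|^2\le2\sum_j\mathbb E|X_{j,\pi_j}|^2. \tag{7}$$

For independent indices the cross terms vanish. For a uniform permutation, as in [12], they sum to
$$\frac1{n(n-1)}\sum_i\Big(\sum_j|X_{j,i}|^2-\Big|\sum_jX_{j,i}\Big|^2\Big)\le\frac1{n-1}\sum_j\mathbb E|X_{j,\pi_j}|^2 .$$

Now define deterministic arrays recursively by $u_j=z-r\gamma(Mc)_j$ and $c_j=\frac1n\sum_iG_i(u_j)$. Put $x_j=G_{\pi_j}(u_j)-c_j$ and $e=g-c-x$. The two observations give
$$\|Mx\|^2\le\frac{2\sigma^2}n,\qquad\mathbb E\Big|\frac1n\sum_jx_j\Big|^2\le\frac{2\sigma^2}n .$$
Since each $G_i$ is $1/\gamma$-Lipschitz, $\|e\|\le r\|M(x+e)\|$. Hence $\|e\|\le2r\sigma\sqrt{2/n}$.

The standard deviation of $\frac1n\sum_jg_j$ is at most $\big(\mathbb E|\frac1n\sum_jx_j|^2\big)^{1/2}+\|e\|$. Its variance is therefore at most $8\sigma^2/n$, which settles S-SEG.

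For SEG-RR, $\frac1n\sum_jG_{\pi_j}(z)=c_1$. Thus $\sum_jx_j=\sum_jX_{j,\pi_j}$, where
$$X_{j,i}=G_i(u_j)-G_i(z)-(c_j-c_1).$$
These vectors have mean zero over $i$, and $\mathbb E|X_{j,\pi_j}|^2\le|u_j-z|^2/\gamma^2\le r^2\|c\|^2$. Each $x_j$ has mean zero, so
$$\|c\|\le\|c+x\|\le\|g\|+\|e\|\le4\sqrt{V(z)} .$$
By (7), the standard deviation of $\frac1n\sum_jg_j$ is at most $(4+2)\,r\sqrt{2V(z)/n}$. ∎

### A.4 Comparing SEG with the Exact Epoch

The next lemma is a version of the standard view of extragradient as an inexact proximal step [18, 19].

**Lemma A.4.** In a step (SEG) from $z\in\mathcal Z$, put $v=(z-y^{m+1})/\gamma$. For every $a\in A_i(u)$,
$$\langle v-a,\,z-\gamma v-u\rangle\ge-\frac\gamma4|v-a|^2-2\gamma\delta^2|v|^2 .$$

*Proof.* The map $y\mapsto P(z-\gamma F_i(y))$ is a contraction with factor $q=\gamma L\le1/4$. Let $p$ be its fixed point. Then $|y^t-p|\le q^t|z-p|$, so $\gamma|v|\ge\frac{15}{16}|z-p|$. It follows that $|y^{t+1}-y^t|\le\frac43q^t\gamma|v|$.

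Put $e=y^m-y^{m+1}$. The last two projections give
$$\zeta:=v-F_i(y^m)\in N_{\mathcal Z}(y^{m+1}),\qquad\zeta':=\frac{z-y^m}\gamma-F_i(y^{m-1})\in N_{\mathcal Z}(y^m).$$
Monotonicity of $A_i$, followed by these two inclusions, yields
$$\langle v-a,y^m-u\rangle\ge\langle\zeta,y^m-u\rangle\ge\langle\zeta,e\rangle\ge\langle\zeta-\zeta',e\rangle\ge\frac{|e|^2}\gamma-L|y^m-y^{m-1}|\,|e| .$$
The last product is at most $\frac{16}9\gamma q^{2m}|v|^2\le2\gamma\delta^2|v|^2$. Subtracting $\langle v-a,e\rangle\le\frac\gamma4|v-a|^2+|e|^2/\gamma$ finishes the proof. ∎

**Lemma A.5.** Let $z'$ be the output of one epoch of (SEG) from $z\in\mathcal Z$. For every $w\in\mathbb R^d$,
$$\mathbb E|z'-Tw|^2\le|z-w|^2-\frac{r\gamma^2}8|R(z)-R(w)|^2+2r\gamma^2\eta^2V(w).$$

*Proof.* The iterates stay in $\mathcal Z$ because $\gamma_1\le\gamma_2$. Let $\tilde g_j$ be the vector $v$ of step $j$. That step starts at $z-r\gamma(M\tilde g)_j$, and $z'=z-\frac{r\gamma}n\sum_j\tilde g_j$.

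Let $g$ and $a$ be the exact arrays at $z$ and $w$, and put $d=\tilde g-a$. Averaging Lemma A.4 and using (4) and (5) gives

$$\langle\bar d,z-w\rangle\ge\frac\gamma4\|d\|^2+\frac{r\gamma}2|\bar d|^2-2\gamma\delta^2\|\tilde g\|^2. \tag{8}$$

The case $w=z$ shows that $\|\tilde g-g\|^2\le8\delta^2\|\tilde g\|^2\le\frac14\|\tilde g\|^2$. By Lemma A.1,

$$\|\tilde g\|^2\le16\beta^2V(z),\qquad\|\tilde g-g\|^2\le128\beta^2\delta^2V(z). \tag{9}$$

Return to general $w$, and put $\Delta=|R(z)-R(w)|$. Then $\|d\|^2\ge\frac12\Delta^2-\|\tilde g-g\|^2$. Since $\mathbb Ez'-Tw=z-w-r\gamma\bar d$, inequalities (8) and (9) give
$$|\mathbb Ez'-Tw|^2\le|z-w|^2-\frac{r\gamma^2}4\Delta^2+128\,r\gamma^2\beta^2\delta^2V(z).$$
For a fixed order, $z'$ has zero variance. Otherwise, Lemma A.3, (9) and $r\le1/2$ give
$$\mathbb E|z'-\mathbb Ez'|^2\le r\gamma^2(144\nu+128\beta^2\delta^2)V(z).$$
The terms in $V(z)$ add up to at most $r\gamma^2\eta^2V(z)$. To conclude, use $V(z)\le2V(w)+2\Delta^2$ and $\eta^2\le1/16$. ∎

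## B Proofs of the Main Results

### B.1 Proof of Theorem 2.1

Write $R_k,T_k,V_k$ for the maps with step size $\gamma_k$. Put
$$\theta=\frac{4\log K}K\le1,\qquad\alpha=\frac{64\beta^4\theta^2K}r\le1024\,\varepsilon\le\frac14,\qquad B=\frac{D^2}{r\bar\gamma^2K}+\varepsilon\sigma^2 .$$
By (2), $|\log(\gamma_k/\gamma_{k+1})|\le\theta$, and hence $|\gamma_k/\gamma_{k+1}-1|\le2\theta$.

A *reference trajectory* from time $s$ starts at a point $w_s$ determined by the first $s$ epochs, and follows $w_{k+1}=T_kw_k$. Lemma A.2 gives $V_{k+1}(w_{k+1})\le(1+\alpha/K)V_k(w_k)$. So, for $s\le k\le K$,

$$V_k(w_k)\le2V_s(w_s),\qquad|R_k(w_k)|^2\le|R_s(w_s)|^2+\frac{2\alpha(k-s)}KV_s(w_s). \tag{10}$$

Let $\Delta_k=|R_k(z_k)-R_k(w_k)|$. Apply Lemma A.5 conditionally on the past, and sum. For $s\le t\le K$,

$$\sum_{k=s}^t\gamma_k^2\,\mathbb E\Delta_k^2\le\frac8r\,\mathbb E|z_s-w_s|^2+32\eta^2\,\mathbb EV_s(w_s)\sum_{k=s}^t\gamma_k^2. \tag{11}$$

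The case $t=K$ uses one extra epoch, which is needed only in the analysis.

**Step 1: reaching a small residual.** Since $R_0$ is continuous and monotone, Minty's theorem gives a point $u$ with $u+\bar\gamma R_0(u)=z^*$. Apply (6) at $u$, with $p=z^*$, $h=0$ and $\gamma_0=\bar\gamma/K$. This yields
$$|R_0(u)|^2=\frac{|u-z^*|^2}{\bar\gamma^2}\le\frac{\beta^2\sigma^2}K\le\varepsilon\sigma^2 .$$
Start a reference trajectory at $w_0=u$. Then $V_0(u)\le2\sigma^2$, and (10) gives $|R_k(w_k)|^2=O(\varepsilon\sigma^2)$ for all $k\le K$.

At least $K/4$ epochs have $\gamma_k=\bar\gamma$. By (11), one of them, say $t_0$, satisfies
$$\mathbb E\Delta_{t_0}^2=O\Big(\frac{D^2+\bar\gamma^2\sigma^2}{r\bar\gamma^2K}+\eta^2\sigma^2\Big)=O(B).$$
Therefore $\mathbb E|R_{t_0}(z_{t_0})|^2=O(B)$.

**Step 2: keeping it small.** We construct deterministic times $t_0<t_1<\dots<t_J=K$. Write
$$a_j^2=\mathbb E|R_{t_j}(z_{t_j})|^2,\qquad v_j^2=\sigma^2+a_j^2 .$$
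Given $t_j<K$, let $\ell=\min\{K-t_j,\lfloor1/\theta\rfloor\}$, and start a reference trajectory at $w_{t_j}=z_{t_j}$.

On the window $[t_j,t_j+\ell]$, the weights $\gamma_k^2$ differ by a factor of at most $e^2<8$. At least half of its integer points lie in $[t_j+\ell/2,\,t_j+\ell]$. By (11), one of these points, which we call $t_{j+1}$, has $\mathbb E\Delta_{t_{j+1}}^2\le512\eta^2v_j^2$.

Put $\alpha_j=\alpha(t_{j+1}-t_j)/K$. The triangle inequality in $L^2$ and (10) give

$$a_{j+1}\le\sqrt{a_j^2+2\alpha_jv_j^2}+23\eta v_j. \tag{12}$$

Each restart either advances time by at least $1/(4\theta)$ or removes at least half of the remaining time. Hence
$$J\le4K\theta+\log_2K+1\le18\log K,\qquad\text{so}\qquad J\eta=O(\sqrt\varepsilon).$$

We now use the inequality $\sqrt{(x+y)^2+b}\le\sqrt{x^2+b}+y$, valid for $x,y,b\ge0$. With (12) it gives $v_{j+1}\le(1+\alpha_j+23\eta)v_j$. Since $\sum_j\alpha_j\le\alpha$, we get $v:=\max_jv_j=O(v_0)$. The same inequality and induction on (12) give
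$$a_J\le\sqrt{a_0^2+2\alpha v^2}+23J\eta v\le a_0+O(\sqrt\varepsilon\,v_0).$$
Thus $\mathbb E|R_K(z_K)|^2=O(B)$.

**Step 3: returning to the original problem.** For $z\in\mathcal Z$, let

$$p=P\Big(z-\frac{F(z)}{2L}\Big),\qquad x=L|z-p|,\qquad h=2L(z-p)+F(p)-F(z). \tag{13}$$

Then $\operatorname{Res}(z)=2x$, $h\in A(p)$, $|h|\le3x$ and $L\langle h,z-p\rangle\ge x^2$. Since $\gamma_KL\beta^2\le\varepsilon$, inequality (6) gives
$$x^2\le|R_K(z)|\,x+\varepsilon(\sigma^2+9x^2)\le|R_K(z)|^2+\varepsilon\sigma^2+\tfrac12x^2 .$$
Hence $\operatorname{Res}(z)^2\le8|R_K(z)|^2+8\varepsilon\sigma^2$. Take $z=z_K$ and apply Step 2. ∎

### B.2 Proof of Corollary 2.2

The choice of $m$ gives $(\bar\gamma L)^{2m}=16^{-m}\le1/K$. In each of the three cases, $r$ is small enough that $\nu\le1/(rK)$. This use of a smaller update step to control noise follows [13].

Thus $\varepsilon=O(\log^2K/(rK))$. Since $r\ge\frac12K^{-1/2}$, this is below $2^{-12}$ for all large $K$. Theorem 2.1 gives the bound $O(S/(rK))$, which proves items 1–3.

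For the last statement, both $(\bar\gamma L)^{2m}$ and $1/((\bar\gamma L)^2K)$ are $O(K^{-m/(m+1)})$. ∎

### B.3 Proof of Theorem 2.3

**A slow rotation.** Identify $\mathbb R^2$ with $\mathbb C$, and put
$$\Lambda=n\sum_k\gamma_{1,k},\qquad\lambda=\frac1{6\sqrt{1+\Lambda}},\qquad\phi_t(s)=\sum_{j=0}^t(-s)^j .$$
For an unconstrained component $f(x)=ax+\xi$, induction gives $f(y^t)=\phi_t(\gamma_2a)f(x)$. In epoch $k$, a step on $f(x)=\mathrm i\lambda x$ therefore multiplies $x$ by $1-b_k$, where
$$b_k=\mathrm i\gamma_{1,k}\lambda\,\phi_{m_k}(\mathrm i\tau),\qquad\tau=\gamma_{2,k}\lambda\le\tfrac16 .$$
We have $|\phi_t(\mathrm i\tau)-1|\le1/5$ for all $t$, so $|b_k|\ge\frac45\gamma_{1,k}\lambda$.

With $\rho=\gamma_{1,k}/\gamma_{2,k}$, we can write $1-b_k=(1-\rho)+\rho\,\phi_{m_k+1}(\mathrm i\tau)$. Also,
$$|\phi_{m_k+1}(\mathrm i\tau)|^2\le\frac{(1+\tau^3)^2}{1+\tau^2}\le1,\qquad\operatorname{Re}\phi_{m_k+1}(\mathrm i\tau)\ge1-\tau^2 .$$
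Thus $1-\gamma_{1,k}\lambda^2\le|1-b_k|\le1$. Since $\lambda^2\Lambda\le1/36$,

$$\text{the product of the multipliers over any set of steps has modulus in }[\tfrac12,1]. \tag{14}$$

We also use the following bound, obtained by considering $\Lambda\le\Lambda_0$ and $\Lambda>\Lambda_0$ separately:

$$\frac{1+(\Lambda/\Lambda_0)^a}{1+\Lambda}\ge\frac1{2\Lambda_0}\qquad(a\ge1,\ \Lambda_0\ge1). \tag{15}$$

**Proof of item 1.** Take $\mathcal Z=\mathbb C$, $F_i(x)=\mathrm i\lambda x$ and $z_0=1$. By (14), $\operatorname{Res}(z_K)^2\ge\lambda^2/4$. This is $\Omega(1/(nK))$ because $\Lambda\le nK$. ∎

**Proof of item 2.** Take $F_i(x)=\mathrm i\lambda x+\xi_i$, where the $\xi_i$ are the $n$-th roots of unity, and $z_0=1$. A step gives $F(x^+)=(1-b_k)F(x)-b_k\xi_i$. The noise terms are independent with mean zero. By (14) and Cauchy–Schwarz,
$$\mathbb E|F(z_K)|^2\ge\frac{\lambda^2}4+\frac n4\sum_k|b_k|^2\ge\frac{\lambda^2}7\Big(1+\frac{\Lambda^2}{nK}\Big).$$
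Apply (15) with $\Lambda_0=\sqrt{nK}$. ∎

**Proof of item 3.**

*The feasible set.* Put
$$\ell=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad\hat\gamma=\frac\Lambda{nK},\qquad h=\frac{\hat\gamma}{12},\qquad c=\frac h{8\ell}.$$
Divide $\mathbb R^\ell$ into open cubes of side $h$, using a grid with a uniformly random shift that is independent of the permutations. Let $\mathcal Q$ be the finite set of cubes that meet $[-2,2]^\ell$ and do not contain $0$. The set $\mathcal Z$ is the product of the blocks
$$x_0\in\mathbb C,\qquad p\in[-2,2]^\ell,\qquad x_Q\in\mathbb C\ \text{ with }\ |x_Q|\le c\quad(Q\in\mathcal Q).$$
We start from $x_0=1$, with all other blocks zero.

Define $s_Q(p)=\min\{\operatorname{dist}(p,\mathbb R^\ell\setminus Q),\,2c\}-c$. It lies in $[-c,c]$ and equals $-c$ outside $Q$. The map $s=(s_Q)_Q$ is $1$-Lipschitz. Indeed, for two points in different cubes, their distances to the respective boundaries sum to at most their distance from each other.

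*The components.* Every component applies the rotation $\mathrm i\lambda$ to $x_0$ and to each $x_Q$. In addition:

- $2\ell$ *drivers* add the constant vectors $\pm e_t/2$, for $t=1,\dots,\ell$, in block $p$.
- One *writer* adds $p/6$ in block $p$, and adds $a_Q/6$ in block $x_Q$, where $a_Q=\max\{0,\ \operatorname{Re}x_Q+s_Q(p)\}$.
- If $n$ is even, the remaining component adds nothing.

Let $\Delta$ denote a difference between two points. Then $\langle\Delta a,\Delta\operatorname{Re}x+\Delta s\rangle\ge|\Delta a|^2$, and so
$$\langle\Delta a,\Delta\operatorname{Re}x\rangle+|\Delta p|^2\ge|\Delta a|^2-|\Delta a||\Delta p|+|\Delta p|^2\ge0 .$$
Hence the writer is monotone, as are the other components. All Lipschitz constants are at most $\lambda+\sqrt3/6<1$.

On $\mathcal Z$, $a_Q$ vanishes unless $p\in Q$, and $a_Q\le2c\le2$. The variance is therefore at most $\frac1n\big(\frac\ell2+\frac\ell9+\frac19\big)\le1$. Finally, $F(0)=0$. So Assumption 1.1 holds with $L=D=\sigma=1$.

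*The block $p$.* This block evolves independently of the other blocks and of the grid. Let $o_k$ be its value at the start of epoch $k$. When the writer is called, its value is $o_k+\gamma_{1,k}\chi_k/2$, where $\chi_k\in\{-1,0,1\}^\ell$ is determined by the drivers that precede the writer.

The writer's points $y^t$ multiply this value by the deterministic factors $\phi_t(\gamma_{2,k}/6)\in[\frac56,1]$. Since the drivers cancel over an epoch,

$$o_{k+1}=(1-\kappa_k)\,o_k-\kappa_k\gamma_{1,k}\chi_k/2, \tag{16}$$

with deterministic $\kappa_k\in(0,\frac16]$. By induction, $|o_k|_\infty\le1/2$, and all intermediate points have sup norm at most $3/2$. So the projection never acts on this block, which justifies these formulas.

*Many epochs use a cube of their own.* Call epoch $k$ *long* if $\gamma_{1,k}\ge\hat\gamma/2$. Let $p_k$ be the $p$-block of the writer's point $y^{m_k}$ in that epoch. Its *rivals* are $0$, $o_K$, and the $p$-blocks of the writer's points $y^0,\dots,y^{m_l}$ in all epochs $l\ne k$. There are at most $K^2+1$ rivals.

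Let $E_k$ be the event that $p_k$ has sup-norm distance at least $h$ from every rival, and distance at least $2c$ from the walls of the grid. We claim that $\Pr(E_k)\ge1/12$ for every long epoch.

Fix the permutations of the other epochs. By (16), each rival is a constant plus a scalar multiple of $\chi_k$, and the scalar has modulus at most $\gamma_{1,k}/12$. For $p_k$, the scalar is at least $5\gamma_{1,k}/12$. For their difference it is therefore at least $\gamma_{1,k}/3\ge2h$. So at most one value of $\chi_k$ puts $p_k$ at sup-norm distance less than $h$ from a given rival.

Generate the permutation of epoch $k$ by sorting independent uniform times in $[0,1]$. With probability $1/3$, the writer's time $u$ lies in $[\frac13,\frac23]$. Given such a $u$, the coordinates of $\chi_k$ are independent. Each takes any particular value with probability at most $u^2+(1-u)^2\le5/9$. Since $\ell\ge3.5\log K+2$, the conditional probability that some rival is too close is at most
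$$(K^2+1)(5/9)^\ell\le\tfrac12 .$$
Given all the permutations, the random shift puts a wall within $2c$ of $p_k$ with probability at most $4c\ell/h=1/2$. Hence $\Pr(E_k)\ge\frac13\cdot\frac12\cdot\frac12$, as claimed.

*Each such epoch leaves a lasting residual.* On $E_k$, the cube $Q$ containing $p_k$ contains no rival. It belongs to $\mathcal Q$, and distinct epochs with this property have distinct cubes.

The block $x_Q$ is zero until the writer's step in epoch $k$. During that step, let $f^t$ be the $Q$-block of the writer's value at $y^t$. If $|y_Q^t|\le c/4$, then
$$|y_Q^{t+1}|\le|f^t|\le\frac c{24}+\frac{5c}{24}=\frac c4 .$$
So these bounds hold throughout the step, and the projection does not act on this block. Since $s_Q(p_k)=c$, we also have $|f^{m_k}|\ge\frac{3c}{24}-\frac c{24}$. The step therefore ends with
$$\frac{\gamma_{1,k}\,c}{12}\le|x_Q|\le\frac c4 .$$

In all later evaluations $a_Q=0$, so only the rotation acts on $x_Q$. Its extrapolated values have modulus at most $\frac65\cdot\frac c4<c$, and the projection remains inactive. By (14), the final modulus lies in $[\gamma_{1,k}c/24,\ c/4]$. Because $o_K\notin Q$, this block contributes exactly $\lambda^2|x_Q|^2$ to $\operatorname{Res}(z_K)^2$.

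*Summing the contributions.* The block $x_0$ contributes at least $\lambda^2/4$. We have $c\ge\hat\gamma/(48n)$, and Cauchy–Schwarz gives $\sum_{k\text{ long}}\gamma_{1,k}^2\ge\frac34K\hat\gamma^2$. Averaging over the permutations and the shift,
$$\mathbb E\operatorname{Res}(z_K)^2\ge\lambda^2\Big(\frac14+\frac{c^2}{12\cdot24^2}\sum_{k\text{ long}}\gamma_{1,k}^2\Big)=\Omega\!\left(\frac{1+\Lambda^4/(n^6K^3)}{1+\Lambda}\right).$$
By (15) with $\Lambda_0=n^{3/2}K^{3/4}$, this is $\Omega(n^{-3/2}K^{-3/4})$. Some fixed shift attains at least this average, and it defines the required problem. ∎

## C Further Convergence Guarantees

For unconstrained problems, it suffices to know the variance at a solution, $\sigma_*^2=\frac1n\sum_i|F_i(z^*)|^2$, together with a distance bound.

**Corollary C.1.** Let each $F_i:\mathbb R^d\to\mathbb R^d$ be monotone and $L$-Lipschitz. Suppose $F(z^*)=0$ and $|z_0-z^*|\le D$ for a known $D>0$. Run (SEG) with $\mathcal Z$ equal to the ball of radius $2D$ around $z_0$. Then the bounds of Corollary 2.2 hold for $|F(z_K)|^2$, with $S=(L^2D^2+\sigma_*^2)\log^2K$.

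*Proof.* On $\mathcal Z$ we have $|z-z^*|\le3D$. Hence $\frac1n\sum_i|F_i(z)|^2\le18L^2D^2+2\sigma_*^2$, and we may take this number as $\sigma^2$.

For $z\in\mathcal Z$, define $p,x,h$ by (13), and write $h=F(p)+\zeta$ with $\zeta\in N_{\mathcal Z}(p)$. The ball of radius $D$ around $z^*$ lies in $\mathcal Z$, so $\langle\zeta,p-z^*\rangle\ge D|\zeta|$. Monotonicity gives $\langle F(p),p-z^*\rangle\ge0$. Therefore
$$D|\zeta|\le\langle h,p-z^*\rangle\le3D|h| .$$
It follows that $|F(z)|\le|F(p)|+x\le4|h|+x\le13x\le7\operatorname{Res}(z)$. Corollary 2.2 now gives the result. ∎
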